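# A Single-Letter Formula for Time-Sensitive Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an optimal action takes too long to learn, a bandit algorithm has to settle for less. Rate-distortion theory bounds the resulting discounted regret, but it does not say what the best performance is or how to attain it. We answer both questions for Gaussian process bandits whose actions combine $d$ binary features, with interactions of every order. At the horizon where learning first pays off, the Bayes-optimal discounted reward converges, as $d$ grows, to the value of a control problem for a single feature. The converse covers all policies, and a polynomial-time policy attains the limit to any fixed accuracy. When rewards come only from interactions of order three or more, Thompson sampling earns a vanishing fraction of this value. So does satisficing Thompson sampling with a symmetric rate-distortion optimal target.

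## 1 Introduction

Consider a firm that assembles a web page from $d$ binary design choices and observes one noisy reward per visitor [8]. There are $2^d$ pages. The choices interact, so the effect of a headline depends on the image beside it. Traffic is far too scarce to estimate all interactions, and early revenue matters more than late revenue. The firm must decide which choices to keep testing and which to settle, knowing that settling one changes what there is to learn about the others.

Russo, Tse and Van Roy [15] proposed discounted regret as the criterion for such problems. Because the optimal policy solves an intractable dynamic program, they studied a heuristic, satisficing Thompson sampling, and bounded regret by the information needed to identify a near-optimal target action. This leaves open what an optimal impatient agent earns, and whether pursuing a fixed target is the way to earn it. Bounds on the order of regret cannot settle these questions. In the time-sensitive regime regret is proportional to the horizon, and policies differ in the constant.

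This paper determines that constant for Gaussian process priors on $\{-1,1\}^d$ with a dot-product kernel. Examples include the squared exponential kernel and polynomial interaction models. The answer is a *single-letter* formula, in the sense of information theory: it involves one feature and does not depend on $d$. That feature faces a scalar bandit whose unknown effect drifts, and the covariance of the drift is set by the feature's own strategy. Running $d$ copies of a scalar strategy gives a polynomial-time policy. The main work is to show that no policy does better, however it coordinates the features and however much computation it uses.

Rate-distortion analysis was developed further in [1, 4, 16], and targets that grow over time are studied in [20]. Exact optimal policies are known for independent arms [7], and diffusion limits are known for a fixed number of arms [11]. For linear rewards, the data-poor regime and the initial cost of learning are bounded in [3, 21]. The closest bandit result is that of Singhvi, Zou and Bhattacharjee [17], who obtain exact high-dimensional limits of Bayes regret in a Gaussian linear model. For nonlinear kernels, information-gain bounds [18] do not identify the constant.

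Our reward function is a mean-field spin glass, and the covariance rule (2) below is the state evolution of message passing algorithms for that model [6]. Benning and Döring [2] derive related limits for gradient span algorithms, and Huang and Sellke [9] prove a sharp converse for Lipschitz algorithms. These works concern noiseless optimization by restricted classes of algorithms. Here observations are noisy, exploration costs reward, and policies are unrestricted.

## 2 Problem Formulation

The action set is $\mathcal A=\{-1,1\}^d$. The mean rewards $\theta=(\theta_a)_{a\in\mathcal A}$ are centered and jointly Gaussian, with
$$
\mathbf E[\theta_a\theta_b]=\frac1d\,\xi\Big(\frac{a\cdot b}{d}\Big),\qquad \xi(q)=\sum_{p\ge0}c_pq^p .
$$
We assume that $c_p\ge0$ and that $\xi$ is entire and nonconstant. The coefficient $c_1$ measures main effects, and $c_p$ measures interactions of order $p$. The choice $\xi(q)=e^{\beta(q-1)}$ gives the squared exponential kernel.

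In period $t=0,1,\dots$ the agent selects $A_t$ and observes $R_t$, which is $\theta_{A_t}$ plus independent $N(0,1)$ noise. A policy chooses $A_t$ as a measurable function of the history $H_t=(A_0,R_0,\dots,A_{t-1},R_{t-1})$ and an independent seed $\omega$. The factor $1/d$ keeps rewards on the scale of the noise: with $R^*=\max_a\theta_a$,
$$
|\mathbf E R_t|\le \mathbf E R^*\le\sqrt{2\xi(1)\log 2}.
$$

Every policy also satisfies $|\mathbf ER_t|\le\xi(1)\sqrt t/d$ (Appendix A), so we measure time in units of $d^2$. A *time preference* is a bounded, nonincreasing, integrable function $w:[0,\infty)\to[0,\infty)$. The *value* of a policy is
$$
\frac1{d^2}\sum_{t\ge0}w(t/d^2)\,\mathbf E R_t ,
$$
and $V_d(w)$ denotes its supremum over all policies. An indicator function gives a finite horizon. The function $w_\rho(u)=\rho e^{-\rho u}$ gives the discount factor $\alpha=e^{-\rho/d^2}$.

## 3 Algorithms

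**The one-feature problem.** Fix a number of stages $N$ and a stage length $h>0$. An unknown vector $G\sim N(0,K)$ has one coordinate per stage. At stage $j$, a *strategy* chooses $M_j\in[-1,1]$ as a measurable function of a private seed and of $Y_1,\dots,Y_{j-1}$. It then observes
$$
Y_j=\sqrt{\lambda_j}\,G_j+W_j,\qquad \lambda_j=h(1-M_j^2), \tag{1}
$$
where the $W_j$ are independent standard normals. The covariance must be *consistent* with the strategy:
$$
K(j,l)=\xi'\big(\mathbf E[M_jM_l]\big)\quad\text{for all } j,l. \tag{2}
$$
The law of $(M_1,\dots,M_j)$ depends only on the leading $(j-1)\times(j-1)$ block of $K$. Hence each strategy has exactly one consistent $K$, built row by row. It is positive semidefinite by the Schur product theorem. Define
$$
V(w)=\sup\ \sum_{j=1}^N w_j\,\mathbf E[M_jG_j],\qquad w_j=\int_{(j-1)h}^{jh}w(u)\,du, \tag{3}
$$
where the supremum is over $N$, $h$ and strategies.

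Here $M_j$ is the average level of the feature during stage $j$, and $G_j$ is its marginal effect given the current levels of the other features. The feature is learned about only insofar as it is randomized, which explains the factor $1-M_j^2$. If $\xi$ is linear, $G_j$ does not change with $j$ and (3) is an ordinary scalar bandit problem. With interactions, (2) describes how knowledge becomes stale as the design moves.

Let $X_j$ and $S_j$ be the posterior mean and covariance of $G$ after stage $j$, and let $\nu_j$ be the standardized prediction error of $Y_j$. The Kalman filter gives
$$
X_j=X_{j-1}+\gamma_j\nu_j,\qquad S_j=S_{j-1}-\gamma_j\gamma_j^\top,\qquad 
\gamma_j=\frac{\sqrt{\lambda_j}\,S_{j-1}(\cdot,j)}{\sqrt{1+\lambda_jS_{j-1}(j,j)}} . \tag{4}
$$
The $\nu_j$ are independent standard normals, and together with the seed they determine the $Y_j$. A strategy can therefore be run on any supply of independent standard normals.

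**Featurewise satisficing.** Extend $\theta$ to a smooth Gaussian field on $[-1,1]^d$ by the same covariance formula. Given a strategy, start $d$ copies of it with independent seeds, and put $n=\lfloor hd^2\rfloor$. For $j=1,\dots,N$:

1. Let $m_j(i)$ be the choice $M_j$ of copy $i$.
2. Play $n$ independent random actions, each with independent coordinates and mean $m_j$.
3. Let $g\in\mathbb R^n$ list the successive standardized prediction errors of the $n$ rewards. The posterior mean of $\nabla\theta(m_j)$ has changed by $\Gamma g$, where the $d\times n$ matrix $\Gamma$ is determined by $m_j$ and the actions.
4. Write $\Gamma=(\Gamma\Gamma^\top)^{1/2}O_j$, where $O_j$ has orthonormal rows. Give coordinate $i$ of $O_jg$ to copy $i$ as its $\nu_j$.

After stage $N$, play uniformly at random. The policy uses Gaussian process regression on $O(d^2)$ observations, $N$ singular value decompositions, and $Nd$ evaluations of fixed functions that do not depend on $d$. It never maximizes a function over $\mathcal A$.

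**An independence property.** The vector $O_jg$ is standard normal and independent of the past. The $d$ copies are therefore exactly independent, and each has the law of the one-feature strategy.

## 4 Example: Rewards Driven by Interactions

Suppose that rewards come only from higher-order interactions, as with $\xi(q)=q^3$. A *target* is a random action $\tilde A$ that, given $\theta$, is independent of the agent's seed and the observation noise. Satisficing Thompson sampling, in the form of [16], draws $A_t$ from the posterior distribution of $\tilde A$. Thompson sampling is the case in which $\tilde A$ is an optimal action, with ties broken uniformly.

**Theorem 1.** *Suppose $c_0=c_1=c_2=0$ and the marginal distribution of $\tilde A$ is uniform on $\mathcal A$. Under satisficing Thompson sampling, for every $\tau>0$,*
$$
\max_{t\le\tau d^2}|\mathbf ER_t|=O(d^{-1/8}).
$$
*In particular, its value tends to zero for every time preference.*

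The one-feature problem suggests a different approach. Freeze an arbitrary fraction $q$ of the features, which turns their interactions with the others into main effects. Randomize the remaining features for a time $s$, and then settle them. This strategy gives the lower bound in the next result.

**Theorem 2.** *For every $\xi$, all $\rho,s>0$ and all $q\in[0,1]$,*
$$
e^{-\rho s}(1-q)\,\xi'(q)\sqrt{\frac{2s}{\pi(1+s\xi'(q))}}\ \le\ V(w_\rho)\ \le\ \xi'(1)\sqrt{\frac{\pi}{4\rho}} .
$$

Thus $V(w_\rho)$ is always positive, and it is of order $\rho^{-1/2}$ for a very impatient agent.

## 5 A General Formula for Optimal Reward

### 5.1 The Formula

**Theorem 3.** *Fix $\xi$ and a time preference $w$.*

*(a) For every strategy, the value of featurewise satisficing converges to $\sum_jw_j\mathbf E[M_jG_j]$ as $d\to\infty$.*

*(b) $\limsup_{d\to\infty}V_d(w)\le V(w)$.*

*Consequently $V_d(w)\to V(w)$. For $\alpha=e^{-\rho/d^2}$, the least expected discounted regret is*
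$$
\inf\ \mathbf E\sum_{t=0}^\infty\alpha^t(R^*-R_t)=\frac{\mathbf ER^*-V(w_\rho)+o(1)}{1-\alpha}.
$$

The result has a computational consequence. For any $\epsilon>0$ and all large $d$, some polynomial-time policy comes within $\epsilon$ of the Bayes-optimal value. That policy randomizes features independently and revises its design a number of times that does not depend on $d$.

### 5.2 Why No Policy Does Better

An arbitrary policy has order $d^2$ rounds of adaptivity and may depend discontinuously on every observation, so state evolution does not apply to it. The proof of part (b) instead converts it into a one-feature strategy, in three steps.

First, we sort its actions online into a bounded number of batches. Each batch has a *center*, which accounts for almost all of its reward.

Second, we reveal in advance very noisy copies of the centers. These hints carry $o(d)$ nats, too little to bias the observations materially. They nevertheless let us write the expected reward of each center as an average of $d$ terms, one per feature. Each term is the level of the feature times a martingale with Gaussian increments.

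Third, we show that the variance of a typical such martingale is at most what the observations (1) would supply, up to a small error. A one-feature agent can then simulate the whole policy and follow one randomly chosen feature.

### 5.3 Connections to Rate Distortion Theory

Mutual information is convex in the channel from $\theta$ to $\tilde A$, and the prior is invariant under sign changes of the features. At every distortion level, the rate-distortion function of [16] therefore has a minimizer with uniform marginal. By Theorem 1, probability matching on this target can earn nothing in the limit, while by Theorems 2 and 3 the optimal value is positive.

The proof of Theorem 1 explains the gap. Two independent agents exploring the same environment symmetrically obtain nearly independent histories, so they cannot be approaching a common target. To earn reward, an agent has to make arbitrary commitments and learn what is good given those commitments. Formula (3) optimizes the commitments and the experiments together.

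## 6 Conclusion

For a class of nonlinear bandit problems with exponentially many dependent actions, we have characterized the optimal reward under every time preference and given an efficient policy that approaches it. The formula is variational, and we have not solved it in closed form. The proof also relies on a Gaussian prior and on each observation being weakly informative. It would be useful to know the structure of optimal one-feature strategies, and whether a single-letter formula holds without these two assumptions.

## References

[1] D. Arumugam and B. Van Roy. Deciding what to learn: A rate-distortion approach. *ICML*, 2021.

[2] F. Benning and L. Döring. Gradient span algorithms make predictable progress in high dimension. *Journal of Machine Learning Research*, 27, 2026.

[3] Y. Deshpande and A. Montanari. Linear bandits in high dimension and recommendation systems. *Allerton*, 2012.

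[4] S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.

[5] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

[6] A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. *Annals of Probability*, 49, 2021.

[7] J. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41, 1979.

[8] D. Hill, H. Nassif, Y. Liu, A. Iyer and S. V. N. Vishwanathan. An efficient bandit algorithm for realtime multivariate optimization. *KDD*, 2017.

[9] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.

[10] Z. Karnin and E. Liberty. Online PCA with spectral bounds. *COLT*, 2015.

[11] X. Kuang and S. Wager. Weak signal asymptotics for sequentially randomized experiments. *Management Science*, 70, 2024.

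[12] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

[13] R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

[14] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

[15] D. Russo, D. Tse and B. Van Roy. Time-sensitive bandit learning and satisficing Thompson sampling. arXiv:1704.09028, 2017.

[16] D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 47, 2022.

[17] P. Singhvi, Y. Zou and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

[18] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

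[19] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

[20] W. Xu, Y. Zhu and B. Van Roy. An information-theoretic definition for open-ended learning. arXiv:2606.08369, 2026.

[21] Y. Zhu, J. Duchi and B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

## Appendix A. Notation and a Decoupling Lemma

Write $\bar a=a/\sqrt d$ and $\kappa(x)=\bigoplus_p\sqrt{c_p}\,x^{\otimes p}$, so that $\langle\kappa(x),\kappa(y)\rangle=\xi(x\cdot y)$. We may take $\theta_a=d^{-1/2}\langle\Theta,\kappa(\bar a)\rangle$, where $\Theta$ has independent standard normal coordinates. The derivative $B(x)=D\kappa(x)$ satisfies
$$
B(x)^*\kappa(y)=\xi'(x\cdot y)\,y,\qquad B(x)^*B(y)=\xi'(x\cdot y)I+\xi''(x\cdot y)\,yx^\top. \tag{5}
$$
In particular, its norm is bounded on the unit ball, uniformly in $d$.

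Let $\mathcal F_t=\sigma(\omega,H_t)$. Given $\mathcal F_t$, the vector $\Theta$ is Gaussian with mean $\mu_t$ and covariance
$$
\Sigma_t=(I+J_t)^{-1},\qquad J_t=\frac1d\sum_{s<t}\kappa(\bar A_s)\kappa(\bar A_s)^* .
$$
Let $g_t$ be the standardized prediction error of $R_t$, which is $N(0,1)$ given $\mathcal F_t$. Then $\mu_{t+1}=\mu_t+g_t\phi_t$, where $\phi_t$ is determined by $A_0,\dots,A_t$ and $\phi_t\phi_t^*=\Sigma_t-\Sigma_{t+1}$. Since $I-\Sigma_T\preceq J_T$,
$$
\sum_{t<T}\phi_t\phi_t^*\preceq I,\qquad \sum_{t<T}|\phi_t|^2\le\frac{T\xi(1)}d,\qquad \mathbf E[\mu_T\mu_T^*]\preceq\mathbf EJ_T. \tag{6}
$$
For $t\le T$ we have $\mathbf ER_t=d^{-1/2}\mathbf E\langle\mu_T,\kappa(\bar A_t)\rangle$. Taking $T=t$ gives $|\mathbf ER_t|\le\xi(1)\sqrt t/d$.

We use two standard inequalities.

- If the law $P$ of a real variable $g$ has a density, and $\tilde g$ is the nondecreasing function of $g$ with law $N(0,1)$, then $\mathbf E(g-\tilde g)^2\le2\mathbf D(P\,\|\,N(0,1))$ [19].
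- For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|_{HS}^2$ is at most the trace norm of $X-Y$ [13].

The next lemma linearizes the reward of an adaptively chosen point. The use of slight side information is in the spirit of [5, 12], and the chain-rule accounting follows [14, 15].

**Lemma 4.** *Let $T=O(d^2)$ and $N=O(1)$. Let $x_1,\dots,x_N$ be $\mathcal F_T$-measurable points of the unit ball, and let $Z$ be $\mathcal F_T$-measurable with $d^{O(1)}$ possible values. There are a filtration $\mathcal G_t\supseteq\sigma(\mathcal F_t,Z)$, variables $\tilde g_t$, and $\mathcal G_t$-measurable vectors $b_{t,j}\in\mathbb R^d$ such that, uniformly over policies and with sums over $t<T$:*

*(a) $\tilde g_t$ is $N(0,1)$ given $\mathcal G_t$, $\mathcal G_{t+1}=\sigma(\mathcal G_t,\tilde g_t)$ up to null sets, and $\sum_t\mathbf E(g_t-\tilde g_t)^2=o(d)$;*

*(b) $\sum_t\mathbf E|b_{t,j}-B(x_j)^*\phi_t|^2=o(d)$;*

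*(c) $\mathbf E\langle\mu_T,\kappa(x_j)\rangle=\mathbf E\sum_t\tilde g_t\,(b_{t,j}\cdot x_j)+o(\sqrt d)$.*

*Proof.* Put $s=\sqrt d$ and $P=\lceil d^{1/4}\rceil$. For $j\le N$ and $r\le P$, let $y_j^r=x_j+\varepsilon_j^r$, where the $\varepsilon_j^r\sim N(0,I/s)$ are independent of one another and of everything else. Let $\mathcal G_t$ be generated by $\mathcal F_t$, $Z$ and all the hints $y=(y_j^r)$. By the chain rule,
$$
\sum_t\mathbf E\,\mathbf D\big(\mathrm{Law}(g_t\mid\mathcal G_t)\,\|\,N(0,1)\big)=\sum_t\mathbf I(g_t;Z,y\mid\mathcal F_t)\le\mathbf H(Z)+NPs/2=o(d).
$$
Let $\tilde g_t$ be the monotone transform of $g_t$ that is standard normal given $\mathcal G_t$. The first inequality above gives (a).

Fix $j$ and drop it from the notation. Let $\kappa_P$ be $\kappa$ truncated at degree $P$. Both $\kappa-\kappa_P$ and its derivative tend to zero uniformly on the unit ball. By (6), it suffices to prove (b) and (c) for $\kappa_P$. Define the $\mathcal G_0$-measurable affine map
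$$
\ell(v)=\bigoplus_{p\le P}\sqrt{c_p}\Big[(1-p)\,y^1\otimes\cdots\otimes y^p+\sum_{r=1}^p y^1\otimes\cdots\otimes y^{r-1}\otimes v\otimes y^{r+1}\otimes\cdots\otimes y^p\Big],
$$
and define $b_t$ by $\langle\phi_t,\ell(v)\rangle=\langle\phi_t,\ell(0)\rangle+b_t\cdot v$.

For $E\subseteq\{1,\dots,p\}$, let $z_E$ be the tensor product with $\varepsilon^r$ in the positions $r\in E$ and $x$ elsewhere. At $v=x$ the bracket equals $\sum_E(1-|E|)z_E$, so the terms with $|E|=1$ vanish. Given $\mathcal F_T$, the inner products of the $z_E$ with a fixed unit tensor are orthogonal in $L^2$, with second moments at most $s^{-|E|}$. Also
$$
\sum_{k\ge2}\binom pk(k-1)^2s^{-k}\le p^2s^{-2}(1+1/s)^p .
$$
Expand $b_t$ in the same way, and sum over $p$ by Cauchy–Schwarz. This gives $\mathbf E[\ell(x)\mid\mathcal F_T]=\kappa_P(x)$ and
$$
\mathbf E\big[\langle\phi_t,\ell(x)-\kappa_P(x)\rangle^2\mid\mathcal F_T\big]\le\frac{C|\phi_t|^2}{s^2},\qquad
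\mathbf E\big[|b_t-D\kappa_P(x)^*\phi_t|^2\mid\mathcal F_T\big]\le\frac{C|\phi_t|^2}{s}.
$$
With (6), the second bound gives (b), and the first gives $\mathbf E\sum_t\langle\phi_t,\ell(x)\rangle^2=O(1)$. Finally,
$$
\mathbf E\langle\mu_T,\kappa_P(x)\rangle=\mathbf E\sum_t\tilde g_t\langle\phi_t,\ell(0)\rangle+\mathbf E\sum_t\tilde g_t(b_t\cdot x)+\mathbf E\sum_t(g_t-\tilde g_t)\langle\phi_t,\ell(x)\rangle .
$$
The first term is zero. The third is $o(\sqrt d)$ by (a) and Cauchy–Schwarz. ∎

## Appendix B. Proof of Theorem 1: Failure of Symmetric Targets

Fix $t\le\tau d^2$ and put $u=\mathbf E[\kappa(\tilde A/\sqrt d)\mid H_t]$. Probability matching and (6) give
$$
|\mathbf ER_t|=d^{-1/2}|\mathbf E\langle\mu_t,u\rangle|\le C(\mathbf E|u|^2)^{1/2}.
$$
Run the policy twice, independently given $\theta$, and mark the second run by primes. Let $P$ be the joint law of the two histories and $P_0$ the product of their laws. We drop the index $t$.

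Up to a factor free of $\Theta$, the likelihood of a history is $e^{L(\Theta)}$, where $L$ is quadratic with Hessian $-J$. Integrating over the prior,
$$
\log\int e^{L}=\max_v\{L(v)-|v|^2/2\}-\tfrac12\log\det(I+J),
$$
and the maximum is attained at $\mu$. The ratio $dP/dP_0$ equals $\int e^{L+L'}/(\int e^L\int e^{L'})$. Use $\det(I+J+J')\le\det(I+J)\det(I+J')$, and bound the maximum for $L+L'$ by its value at $v=\mu+\mu'$. This gives
$$
\log\frac{dP}{dP_0}\ge\langle\mu,\mu'\rangle-\tfrac12\langle\mu',J\mu'\rangle-\tfrac12\langle\mu,J'\mu\rangle .
$$
We have $\mathbf E\mu=0$, and every action is marginally uniform. Take expectations under $P_0$ and use (6). With $a,a'$ independent and uniform on $\mathcal A$,
$$
\mathbf D(P_0\|P)\le\mathrm{tr}\big[(\mathbf EJ)^2\big]=(t/d)^2\,\mathbf E\,\xi(a\cdot a'/d)^2=O(1/d),
$$
because $|\xi(q)|\le\xi(1)|q|^3$ on $[-1,1]$.

Under $P_0$, $\mathbf E\langle u,u'\rangle=\mathbf E\,\xi(a\cdot a'/d)=O(d^{-3/2})$. By Pinsker's inequality, $\mathbf E\langle u,u'\rangle=O(d^{-1/2})$ under $P$. On the other hand, conditional independence given $\theta$ shows that under $P$,
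$$
\mathbf E\langle u,u'\rangle=\mathbf E\big|\mathbf E[u\mid\theta]\big|^2\ge\frac{\big(\mathbf E\langle u,\kappa(\tilde A/\sqrt d)\rangle\big)^2}{\xi(1)}=\frac{(\mathbf E|u|^2)^2}{\xi(1)} .
$$
Hence $\mathbf E|u|^2=O(d^{-1/4})$, which proves the bound. The value tends to zero because expected rewards are uniformly bounded and $w$ is integrable. ∎

## Appendix C. Proof of Theorem 2: Bounds for the One-Feature Problem

For the lower bound take $h=s$. With probability $q$, set $M_j=1$ for all $j$. Otherwise set $M_1=0$ and $M_j=\mathrm{sign}(Y_1)$ for $j\ge2$. Then $K(1,j)=\xi'(q)$ for every $j$. Given $M_1=0$, the variable $Y_1$ has variance $1+s\xi'(q)$ and covariance $\sqrt s\,\xi'(q)$ with $G_j$. So $\mathbf E[M_1G_1]=0$, and for $j\ge2$,
$$
\mathbf E[M_jG_j]=(1-q)\sqrt{\frac2\pi}\,\frac{\sqrt s\,\xi'(q)}{\sqrt{1+s\xi'(q)}} .
$$
Let $N\to\infty$.

For the upper bound, (4) gives $\gamma_l(j)^2\le h\xi'(1)^2$. Thus $\mathbf E[M_jG_j]=\mathbf E[M_jX_{j-1}(j)]\le\xi'(1)\sqrt{(j-1)h}$, and $V(w_\rho)\le\xi'(1)\int_0^\infty w_\rho(u)\sqrt u\,du$. ∎

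## Appendix D. Proof of Theorem 3(a): Value of Featurewise Satisficing

Fix a strategy, and let $T=Nn$, $x_j=m_j/\sqrt d$ and $B_j=B(x_j)$. A superscript $i$ refers to copy $i$. Constants may depend on the strategy.

**Lemma 5.** *For all $0\le l\le N$ and $j,j'\le N$,*
$$
\mathbf E\big\|B_j^*\Sigma_{ln}B_{j'}-\mathrm{diag}_i\big(S^i_l(j,j')\big)\big\|_{HS}^2=o(d).
$$
*Moreover, uniformly over $t$ in stage $j$, $\mathbf ER_t=d^{-1/2}\mathbf E\langle\mu_T,\kappa(x_j)\rangle+o(1)$.*

*Proof.* Write $X\approx Y$ if $X-Y$ is the sum of an operator of bounded rank and an operator whose expected squared Hilbert–Schmidt norm is $o(d)$. This relation is preserved by multiplication with uniformly bounded operators. By the resolvent identity, it is also preserved by $X\mapsto(I+X)^{-1}$ on positive operators. If $X\approx Y$ and both are uniformly bounded, then $\mathbf E\|X-Y\|_{HS}^2=o(d)$.

Condition on $x_j$. For an action of stage $j$ write $\bar A=x_j+e$ and
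$$
\kappa(\bar A)=\kappa(x_j)+B_je+r,\qquad r=\sum_{k\ge2}D^k\kappa(x_j)[e^{\otimes k}]/k!.
$$
For a random vector $v$ with independent copy $v'$, put
$$
\|v\|_{(4)}=\|\mathbf E vv^*\|_{HS}^{1/2}=(\mathbf E\langle v,v'\rangle^2)^{1/4}.
$$
This is the Schatten 4-norm of the operator $f\mapsto\mathbf E[fv]$ on $L^2$. It therefore obeys the triangle inequality and $\|\mathbf E v_1v_2^*\|_{HS}\le\|v_1\|_{(4)}\|v_2\|_{(4)}$.

The coordinates of $e$ are independent, centered and at most $2/\sqrt d$ in magnitude. So $\|e\|_{(4)}\le d^{-1/4}$, and $\|e^{\otimes k}\|_{(4)}\le C2^kd^{-1/2}$ for $k\ge2$. The squared norm of $D^k\kappa(x_j)/k!$, as an operator on tensors, is at most $\sum_pc_p\binom pk^2$. This decays faster than any exponential in $k$. Hence $\|r\|_{(4)}=O(d^{-1/2})$.

In particular $|\mathbf Er|=O(d^{-1/2})$. Given $x_j$, the action is independent of $\mu_{(j-1)n}$ and of $\Theta$, so (6) gives the second claim.

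Stage $j$ adds $n$ conditionally independent terms to $J$. Their sum has Hilbert–Schmidt variance at most $n\xi(1)^2/d^2=O(1)$, and its mean is $(n/d)\,\mathbf E[\kappa(\bar A)\kappa(\bar A)^*]$. In this mean, the terms containing $\kappa(x_j)$ have rank at most two. The remaining terms containing $r$ have Hilbert–Schmidt norm $O(d^{1/4})$. Also $\mathbf Eee^\top=\mathrm{diag}_i(1-m_j(i)^2)/d$. Therefore
$$
J_{ln}\approx\mathbf B\Lambda\mathbf B^*,
$$
where $\mathbf B=[B_1\cdots B_N]$ and $\Lambda$ is diagonal with entries $\lambda_j^i\mathbf 1\{j\le l\}$.

By the Woodbury identity, $\mathbf B^*\Sigma_{ln}\mathbf B\approx F(\mathbf B^*\mathbf B)$, where
$$
F(X)=X-X\Lambda^{1/2}(I+\Lambda^{1/2}X\Lambda^{1/2})^{-1}\Lambda^{1/2}X .
$$
The copies are independent, so $\mathbf E(x_j\cdot x_{j'}-\mathbf E[M_jM_{j'}])^2\le1/d$. By (2) and (5), $\mathbf B^*\mathbf B\approx K\otimes I_d$. Finally, $F(K\otimes I_d)$ is the direct sum of the matrices $S_l^i$. ∎

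Let $\Phi_l$ have columns $\phi_t$, for $t$ in stage $l$, and let $\Delta_{lj}=\mathrm{diag}_i(\gamma^i_l(j))$. Lemma 5 and (4) show that
$$
B_j^*\Phi_l\Phi_l^*B_{j'}-\Delta_{lj}\Delta_{lj'}\quad\text{has expected trace norm } o(d). \tag{7}
$$
The matrix $\Gamma$ of stage $l$ is $B_l^*\Phi_l/d$, and $\Delta_{ll}\succeq0$. So (7) and the Powers–Størmer inequality give
$$
\mathbf E\|B_l^*\Phi_l-\Delta_{ll}O_l\|_{HS}^2=o(d).
$$

Next, $\Delta_{lj}=E_{lj}\Delta_{ll}$ for a uniformly bounded diagonal matrix $E_{lj}$. If $K(l,l)=0$, take $E_{lj}=0$. Otherwise its entries are $S^i_{l-1}(j,l)/S^i_{l-1}(l,l)$, which are bounded because $K\succeq S^i_{l-1}\succeq K/(1+Nh\xi'(1))$. Expanding the square and using (7) gives $\mathbf E\|B_j^*\Phi_l-E_{lj}B_l^*\Phi_l\|_{HS}^2=o(d)$. Hence
$$
\mathbf E\|B_j^*\Phi_l-\Delta_{lj}O_l\|_{HS}^2=o(d). \tag{8}
$$

For $t$ in stage $l$, let $b'_t$ be the corresponding column of $\Delta_{lj}O_l$. It is $\mathcal F_t$-measurable, since the seed and the earlier stages determine all actions of stage $l$. Apply Lemma 4 with constant $Z$. By its part (b), by (8), and by orthogonality of martingale increments, we may replace $b_{t,j}$ by $b'_t$ in part (c). Since $\sum_t(b'_t\cdot x_j)^2=\sum_l|\Delta_{lj}x_j|^2=O(1)$, part (a) then lets us replace $\tilde g_t$ by $g_t$. Thus
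$$
\frac{\mathbf E\langle\mu_T,\kappa(x_j)\rangle}{\sqrt d}=\frac1d\sum_{i=1}^d\mathbf E\Big[M_j^i\sum_{l=1}^N\gamma_l^i(j)\nu_l^i\Big]+o(1)=\mathbf E[M_jG_j]+o(1).
$$
By Lemma 5, this is the limiting reward in each period of stage $j$. The weights of these periods sum to $w_j+o(1)$, and periods after stage $N$ have expected reward zero. ∎

## Appendix E. Proof of Theorem 3(b): The Converse

Expected rewards are uniformly bounded in both problems. By approximation in $L^1$, we may therefore assume that $w$ is Lipschitz and supported on $[0,\tau]$. Put $T=\lceil\tau d^2\rceil$, and fix a policy and a small $\eta>0$. Below, $C$ depends only on $\xi$ and $w$. The terms $o(\cdot)$ and $O(\cdot)$ may also depend on $\eta$, but not on the policy.

### E.1 Batches and Centers

The subspace construction in the next proof follows online principal component analysis [10].

**Lemma 6.** *For large $d$ there are integers $k,n$, with $kn\le\eta T$ and $T/n=O(1)$, and a rule that assigns each period $t<T$ to a batch $j(t)$ on the basis of $A_0,\dots,A_t$, with the following properties. Batches are numbered in order of opening and are full when they have $n$ periods. At most $k$ opened batches are not full at any time. Batch $j$ receives a center $m_j\in[-1,1]^d$ when it opens. If $\hat m_j$ is the final average of its actions, $x_j=m_j/\sqrt d$ and $\hat x_j=\hat m_j/\sqrt d$, then*
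$$
\sup_{|u|\le1}\frac1T\sum_t\big(u\cdot(\bar A_t-\hat x_{j(t)})\big)^2\le\eta,\qquad \mathbf E\,\frac1T\sum_t|x_{j(t)}-\hat x_{j(t)}|^2\le\eta. \tag{9}
$$

*Proof.* Let $\delta>0$ be small. Maintain an orthonormal list, initially empty. Before period $t$, as long as some unit vector $u$ orthogonal to the list has $\sum_{s<t}(u\cdot\bar A_s)^2>\delta T$, append such a vector. The list never has more than $1/\delta$ members.

Let $r_t$ be the component of $\bar A_t$ orthogonal to the current list. For $s<t$ we have $r_t\cdot r_s=r_t\cdot\bar A_s$. Hence
$$
\Big\|\sum_tr_tr_t^\top\Big\|_{HS}^2\le2\delta T^2+T.
$$
Label period $t$ by the coordinates of $\bar A_t$ along the current list, rounded toward zero to multiples of $\delta$ and padded with zeros. The number $k$ of possible labels depends only on $\delta$. Periods with the same label share a vector $v$ with $|\bar A_t-r_t-v|\le\sqrt\delta$.

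An average minimizes squared error. So for any batching that refines the labels, the first quantity in (9) is at most $2\sqrt{2\delta+1/T}+2\delta$. Choose $\delta$ to make this at most $\eta$.

Let $b=\lceil16/\eta\rceil$ and $n_0=\lfloor\eta T/(16kb^b)\rfloor$. For $r=0,\dots,b$, cut the periods of each label, in time order, into groups of size $n_0b^r$. The last group of a label may be incomplete. These partitions are nested. Let $v_r(t)$ be the average of $\bar A$ over the level-$r$ group containing $t$. By orthogonality,
$$
\sum_{r<b}\frac1T\sum_t|v_r(t)-v_{r+1}(t)|^2\le1.
$$
Fix a deterministic $r<b$ whose term has expectation at most $1/b$. The batches are the level-$r$ groups, so $n=n_0b^r$. The center of a batch is the average of the preceding batch with the same label, or zero if there is none.

Batches that are incomplete, or are first in their level-$(r+1)$ group, cover at most $T/b+2kn$ periods. For every other batch, compare both its average and its center with the average of that larger group. The second quantity in (9) is then at most $4/b+4(1/b+2kn/T)\le\eta$. ∎

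Put $N=\lfloor T/n\rfloor$ and $h=n/d^2$. At least $N$ batches open. Let $t_j$ be the opening time of batch $j$.

For a nonnegative entire power series $\zeta$ with feature map $\kappa_\zeta$, put $\delta_t=\kappa_\zeta(\bar A_t)-\kappa_\zeta(\hat x_{j(t)})$ and $e_t=\bar A_t-\hat x_{j(t)}$. Then $|\langle\delta_t,\delta_s\rangle|\le\zeta'(1)(|e_t\cdot\bar A_s|+|e_t\cdot\hat x_{j(s)}|)$. For $\zeta=\xi$ and for $\zeta=\xi'$, (9) therefore gives
$$
\Big\|\frac1T\sum_t\delta_t\delta_t^*\Big\|_{HS}^2=\frac1{T^2}\sum_{s,t}\langle\delta_t,\delta_s\rangle^2\le C\eta. \tag{10}
$$

**Lemma 7.** *The value of the policy is at most $d^{-1/2}\sum_{j\le N}w_j\mathbf E\langle\mu_T,\kappa(x_j)\rangle+C\eta^{1/4}$.*

*Proof.* By (6), it suffices to show that $d^{-2}\sum_tw(t/d^2)\kappa(\bar A_t)$ and $\sum_{j\le N}w_j\kappa(x_j)$ are within $C\eta^{1/4}$ in $L^2$. Replacing $\bar A_t$ by $\hat x_{j(t)}$ costs $C\eta^{1/4}$, by (10). Replacing $\hat x_{j(t)}$ by $x_{j(t)}$ costs $C\eta^{1/2}$, by (9).

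Since at most $k$ batches are open and not full, $|t_j-(j-1)n|\le kn$, and the durations of all batches sum to at most $kT$. The average of $|t-(j(t)-1)n|$ is thus at most $2kn$. So replacing $w(t/d^2)$ by $w_{j(t)}/h$ costs $C\eta$. Finally, the first $N$ batches lack at most $kn$ periods, and later batches contain at most $2kn$. Correcting for these costs $C\eta$. ∎

### E.2 Information About One Feature

Let $Q=(x_j\cdot x_l)_{j,l\le N}$, and let $Z$ be $Q$ with its entries rounded to multiples of $1/d$. Put
$$
K=\xi'\big(\mathbf E[Q\mid Z]\big),
$$
with $\xi'$ applied entrywise. Apply Lemma 4 to $x_1,\dots,x_N$ and $Z$.

Let $i$ be a uniformly random feature, independent of everything else, and set $b_t=(b_{t,j}(i))_{j\le N}\in\mathbb R^N$. Let $\Lambda_j$ be diagonal with entries $h(1-m_l(i)^2)\mathbf 1\{l\le j\}$. Then $S_j=K(I+\Lambda_jK)^{-1}$ is the posterior covariance in (1) after the choices $m_1(i),\dots,m_j(i)$. Put
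$$
\epsilon=\eta^{1/8},\qquad D_j=K+\epsilon I-\frac{S_j}{1+\epsilon}.
$$

**Lemma 8.** *With probability at least $1-C\epsilon-o(1)$,*
$$
\sum_{t<t_{j+1}}b_tb_t^\top\preceq D_j\qquad\text{for all } 1\le j<N.
$$

*Proof.* Define $L_i\beta=\sum_{l\le N}\beta_l\,\partial_i\kappa(x_l)$ for $\beta\in\mathbb R^N$. By (5), both $L_i^*L_i$ and $\xi'(Q)$ equal $K+O(1/d)$. Fix $j$ and write $\Sigma=\Sigma_{t_{j+1}}$. Averaging Lemma 4(b) over $i$ gives $\mathbf E\sum_t|b_t-L_i^*\phi_t|^2=o(1)$. Hence, in probability,
$$
\sum_{t<t_{j+1}}b_tb_t^\top=K-L_i^*\Sigma L_i+o(1). \tag{11}
$$

Let $J'=d^{-1}\sum_{t<t_{j+1}}\delta_t\delta_t^*$, with $\delta_t$ formed from $\zeta=\xi$, and let $\Sigma'=(I+J')^{-1}$. The difference $J_{t_{j+1}}-J'$ has rank at most $2N$. So $\Sigma-\Sigma'$ has trace norm at most $2N$. The sum of $L_iL_i^*$ over all features is $\sum_lB(x_l)B(x_l)^*$, which has bounded norm. Thus the average over $i$ of $\|L_i^*(\Sigma-\Sigma')L_i\|$ is $O(1/d)$, and we may replace $\Sigma$ by $\Sigma'$ in (11).

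Let $\psi(y)=\sum_l\beta_l\xi'(x_l\cdot y)$. It is a linear functional of $\kappa_{\xi'}(y)$ with squared norm $\|\psi\|^2=\beta^\top\xi'(Q)\beta$. By (5), $\langle L_i\beta,\kappa(y)\rangle=y(i)\psi(y)$, so
$$
\langle L_i\beta,J'L_i\beta\rangle=\frac1{d^2}\sum_{t<t_{j+1}}\Big[\big(A_t(i)-\hat m_{j(t)}(i)\big)\psi(\hat x_{j(t)})+A_t(i)\big(\psi(\bar A_t)-\psi(\hat x_{j(t)})\big)\Big]^2 .
$$
All these periods lie in batches $1,\dots,j$. We use three facts.

- Over the whole of batch $l$, the sum of $(A_t(i)-\hat m_l(i))^2$ is at most $n(1-\hat m_l(i)^2)$.
- By (10) with $\zeta=\xi'$, the square of the second term in the bracket has time average at most $C\sqrt\eta\,\|\psi\|^2$.
- On the unit ball, both $|\psi|$ and its Lipschitz constant are at most $C\|\psi\|$.

It follows that, for all $\beta$,
$$
\langle L_i\beta,J'L_i\beta\rangle\le\sum_{l\le j}h\big(1-m_l(i)^2\big)\psi(x_l)^2+\epsilon'\|\psi\|^2, \tag{12}
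$$
where
$$
\epsilon'=C\eta^{1/4}+C\sum_{l\le N}h\big(|m_l(i)-\hat m_l(i)|+|x_l-\hat x_l|\big).
$$
This quantity does not depend on $j$ or $\beta$. By (9) and $kn\le\eta T$, we have $\mathbf E\epsilon'\le C\eta^{1/4}$. So $\epsilon'\le\epsilon$ with probability at least $1-C\epsilon$.

Work on that event. For any $v,\beta\in\mathbb R^N$,
$$
\langle L_iv,\Sigma'L_iv\rangle\ge2\langle L_iv,L_i\beta\rangle-\langle L_i\beta,(I+J')L_i\beta\rangle .
$$
Take $\beta=(1+\epsilon)^{-1}(I+\Lambda_jK)^{-1}v$. The Woodbury identity shows that $|\beta|=O(|v|)$. By (12), the right side is at least
$$
2v^\top K\beta-(1+\epsilon)\beta^\top(K+K\Lambda_jK)\beta-O(|v|^2/d)=\frac{v^\top S_jv}{1+\epsilon}-O(|v|^2/d).
$$
Insert this in (11). The term $\epsilon I$ in $D_j$ absorbs the vanishing errors. ∎

### E.3 Simulation by a One-Feature Strategy

Define $b_t^\circ=b_t$ until the first time $t$ at which either $t=t_N$ or $\sum_{s\le t}b_sb_s^\top\not\preceq D_j$, where $j$ is the number of batches opened by time $t$. From that time on, let $b_t^\circ=0$. Then $b_t^\circ$ is determined by $i$ and $\mathcal G_t$.

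By Lemma 4(c),
$$
d^{-1/2}\mathbf E\langle\mu_T,\kappa(x_j)\rangle=\mathbf E\Big[m_j(i)\sum_t\tilde g_tb_t(j)\Big]+o(1).
$$
Terms with $t\ge t_N$ have mean zero, since $m_j$ is known by then. For earlier terms, $b_t^\circ=b_t$ on the event of Lemma 8. Also $\mathbf E\sum_tb_t(j)^2\le C+o(1)$, by (6) and Lemma 4(b). Cauchy–Schwarz therefore gives
$$
d^{-1/2}\mathbf E\langle\mu_T,\kappa(x_j)\rangle\le\mathbf E\Big[m_j(i)\sum_t\tilde g_tb_t^\circ(j)\Big]+C\sqrt\epsilon+o(1). \tag{13}
$$

Fix a value $z$ of $Z$, which fixes $K$. We construct a strategy for an agent who observes (1) with $G\sim N(0,K)$. The agent privately draws independent $G'\sim N(0,K)$ and $G''\sim N(0,I)$. It tracks its posterior mean $X_j^\epsilon$ of
$$
G^\epsilon=\frac{G+\sqrt\epsilon\,G'}{\sqrt{1+\epsilon}}+\sqrt\epsilon\,G''.
$$

The agent simulates the $d$-feature problem. It draws $i$ and the variables generating $\mathcal G_0$ from their law given $Z=z$. It then generates $\tilde g_0,\tilde g_1,\dots$ as described below. By Lemma 4(a), these determine the simulated path. When batch $j\le N$ opens in the simulation, the agent plays $M_j=m_j(i)$ and observes $Y_j$.

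Write $j$ for the number of observations made and $t$ for the simulated time. We maintain the following property: conditioned on the simulated path so far,
$$
r:=X_j^\epsilon-\sum_{s<t}\tilde g_sb_s^\circ\quad\text{has law}\quad N(0,\Omega),\qquad\Omega:=D_j-\sum_{s<t}b_s^\circ b_s^{\circ\top}. \tag{14}
$$
It holds initially because $X_0^\epsilon\sim N(0,D_0)$. An observation preserves it. Indeed, given everything the agent knows before seeing $Y_j$, the increment $X_j^\epsilon-X_{j-1}^\epsilon$ has law $N(0,D_j-D_{j-1})$, and this covariance is determined by the simulated path.

To generate $\tilde g_t$, note that $b_t^\circ b_t^{\circ\top}\preceq\Omega$. So $N(0,\Omega)$ is the law of $\tilde g\,b_t^\circ+r'$, where $\tilde g\sim N(0,1)$ and $r'\sim N(0,\Omega-b_t^\circ b_t^{\circ\top})$ are independent. The agent samples $\tilde g_t$ from the conditional law of $\tilde g$ given that this sum equals $r$. Conditioned on the simulated path so far, $\tilde g_t$ is then standard normal and the new residual is independent of it. Thus (14) persists, and the simulated path has exactly the law of the true path given $Z=z$.

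It follows that
$$
\mathbf E[M_jM_l]=\mathbf E[m_j(i)m_l(i)\mid Z=z]=\mathbf E[Q(j,l)\mid Z=z].
$$
So the consistency condition (2) holds exactly, and $\sum_jw_j\mathbf E[M_jG_j]\le V(w)$.

The simulated path is part of the agent's information. By (14) and the tower property, the conditional mean of $G^\epsilon$ given the path is $\sum_t\tilde g_tb_t^\circ$. Each $M_j$ is a function of the path, so
$$
\mathbf E\Big[m_j(i)\sum_t\tilde g_tb_t^\circ(j)\ \Big|\ Z=z\Big]=\mathbf E[M_jG_j^\epsilon]\le\mathbf E[M_jG_j]+C\sqrt\epsilon .
$$
Multiply by $w_j$, sum over $j$, and average over $z$. With (13) and Lemma 7, the value of the policy is at most
$$
V(w)+C\eta^{1/16}+o(1),
$$
uniformly over policies. Let $d\to\infty$ and then $\eta\to0$. ∎
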